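# Network Dependence Testing without Node Correspondence: A Model-Free Test and Its Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when dependence between two networks can be detected if no node of one is matched to a node of the other, the edges are conditionally independent, and the two networks come from different unknown kernels. We construct a test that is valid in finite samples for every pair of independent, infinitely exchangeable graphs. Under the alternative, the two $n$-node graphs share $m$ unidentified nodes. The latent positions lie in $r$ dimensions and have densities of Sobolev smoothness $\beta$, with $2\beta+r>2$, and the kernels are smooth with non-degenerate diffusion maps. For $n^{1-c}\le m\le(1-\varepsilon)n$, where $c>0$ is small, we prove that the average degree needed for uniformly consistent testing has the exact order $(n^2/m)^{2/(2\beta+r)}/\log n$. Above this threshold the test succeeds, also when all nodes are shared. It needs only a bound on the embedding dimension, and runs in polynomial time when that bound is fixed. Below the threshold, the worst-case power of every valid test is asymptotically at most its level.

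*Keywords: unlabelled graphs, diffusion maps, broken sample, infinitely exchangeable graph, minimax testing*

## 1 Introduction

The same population is often recorded in two networks, such as the users of two platforms or the neurons seen by two imaging methods. Lee, Shen and Vogelstein (2017) proposed to test whether such networks are dependent by embedding each with a diffusion map and applying a distance-based correlation to the paired coordinates. In their two-graph experiment, the edge probabilities are $u_iu_j$ in one graph and $u_i^2u_j^2$ in the other. The kernels thus differ, and the latent positions carry all of the dependence. Their test uses the pairing of the nodes, and they close by asking about graphs whose correspondence is only partial.

Later tests for latent position graphs also assume a known pairing (Song et al., 2023; Fuchs-Kreiss and Levin, 2025; Wen and Szabó, 2026). For unlabelled graphs, detection theory has concentrated on correlated edges in a specified model (Wu et al., 2023; Mao et al., 2024; Huang and Yang, 2026). Matching without edge correlation has been studied for known geometric models (Wang et al., 2022) and with seeds (Qi et al., 2025). Dan (2026) tests equality of distributions for unlabelled graphs, which is a different hypothesis.

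The closest work concerns the broken sample problem of DeGroot et al. (1971), in which two samples are observed directly but their pairing is lost. Bai and Hsing (2005) and Jiao et al. (2025) determine when the dependence is detectable if the joint law is known. Gong et al. (2026) treat an unknown linear link. To our knowledge, no detection threshold is known for an unknown nonparametric model.

Here we take the question of Lee et al. to its extreme, where none of the correspondence is available. Permutation tests then have nothing to permute. Similarity of the two graphs is not in itself evidence of dependence either, because independent graphs may come from the same model. What remains is that independent samples cannot agree more closely than sampling noise allows. Our test searches the two embeddings for small regions that agree too well.

The test is valid for all independent, infinitely exchangeable graphs (Theorem 1). Its power is governed by

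$$d^*(n,m)=\frac{(n^2/m)^{2/(2\beta+r)}}{\log n}. \tag{1}$$

Under the smoothness and non-degeneracy conditions of Section 3.2, with $2\beta+r>2$ and $m\ge n^{1-c_0}$, the test is consistent once both average degrees exceed a large multiple of $d^*$ (Theorem 2). If a fixed fraction of the nodes may be unshared and one degree is below a small multiple of $d^*$, no test has non-trivial worst-case power (Theorem 3). The two bounds agree up to a constant factor, including the logarithm.

Section 2 sets up the model. Section 3 gives the test and the theorems, and Section 4 works out examples. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Diffusion Maps

All graphs are simple and undirected. A graph with kernel $W$, degree scale $d$ and positions $Z_1,\dots,Z_n$ has conditionally independent edges with

$$P(\mathbf A_{il}=1\mid Z)=\frac dn\,W(Z_i,Z_l).$$

If the positions have density $f$, let $(\lambda_l,\phi_l)$ be the orthonormal eigenpairs of the integral operator with kernel $W$ on $L^2(f)$, ordered by decreasing $|\lambda_l|$. The $q$-dimensional diffusion map is

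$$\Psi(z)=\big(\lambda_1\phi_1(z),\dots,\lambda_q\phi_q(z)\big)=\int W(z,y)\,(\phi_1,\dots,\phi_q)(y)\,f(y)\,dy .$$

This is the map of Coifman and Lafon (2006) at time one, without degree normalization.

### 2.2 Shared Nodes and Split-Sample Distances

We observe two graphs with $n\ge2$ nodes each. The null hypothesis $H_0$ states that they are independent and that each is an induced subgraph of an infinitely exchangeable graph. Their laws are otherwise arbitrary and may depend on $n$.

Under the alternative, positions lie in $\Omega=[0,1]^r$. There are $m$ shared nodes, whose positions have density $p_0$. Graph $j\in\{1,2\}$ has $n-m$ further nodes, whose positions have density $p_j$. All these positions are independent. Given the positions, the graphs are generated independently, with kernels $W_j$ and degree scales $d_j$. Each graph is then relabelled by its own uniform permutation. Write $f_j=\{mp_0+(n-m)p_j\}/n$. Because the kernels are unknown and may differ, the model includes positions related by an unknown smooth map.

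The idea behind the test is as follows. Split each of two samples at random into groups 1 and 2. Let $D_b$ be the total of some feature over group $b$ of the first sample, minus the total of a feature over group $b$ of the second. For independent samples of Poisson size, $D_1$ and $D_2$ are i.i.d., so $E(D_1D_2)\ge0$ whatever the two distributions are. A shared node that falls into different groups in the two samples contributes a negative term when its two features agree.

Statistics of this kind estimate squared distances in two-sample testing (Gretton et al., 2012; Chan et al., 2014). We reject when the estimate is too negative, in the spirit of Fisher's (1936) test for a fit that is too good. The use of correlated empirical fluctuations comes from the broken sample literature.

## 3 Dependence Testing without Correspondence

### 3.1 A Nonparametric Test

**Input:** Two adjacency matrices and an upper bound $q$ on the embedding dimension.

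**Step 1: Embed each graph.** Independently in each graph, make each node an *anchor* with probability $1/10$, and otherwise assign it to group 1 or 2 by a fair coin. Let $n_0$ be the number of anchors. Take orthonormal eigenvectors of the anchor subgraph for its $q$ eigenvalues of largest modulus, padding with zero vectors if $n_0<q$. Multiply them by $\sqrt{n_0}$ and clip their entries to $[-\log n,\log n]$. This gives each anchor $l$ a vector $g_l\in\mathbb R^q$. A non-anchor $i$ receives the coordinate $y_i=\sum_l\mathbf A_{il}g_l$.

**Step 2: Probe each embedding.** For each $r\le q$, fix a smooth, real, even function $\chi\not\equiv0$ on $\mathbb R^r$ supported in $1\le|\omega|\le2$. Put $\kappa(t)=\int\chi(\omega)e^{\mathrm i\omega\cdot t}d\omega$.

A *frame* consists of a dimension $q'\le q$, a centre $x\in\mathbb R^{q'}$, a matrix $B\in\mathbb R^{r\times q'}$ and a radius $R$. Only the first $q'$ coordinates of $g_l$ and $y_i$ are kept. Given an integer $N$, place probes at $t_a=(aN,0,\dots,0)\in\mathbb R^r$ for $a=1,\dots,N$, and set

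$$H_{ia}=\int\chi(\omega)\,e^{-\mathrm i\omega\cdot(Bx+t_a)}\prod_l\big(1+\mathrm i\mathbf A_{il}\,\omega\cdot Bg_l\big)\,d\omega, \tag{2}$$

$$\xi_{ia}=H_{ia}\;I\big(|y_i-x|\le R\big)\;I\big(|B(y_i-x)-t_a|<N/2\big). \tag{3}$$

These numbers are real, and each node contributes to at most one probe.

**Step 3: Compare and scan.** A parameter $\theta$ consists of $r$, $N$, a level $s$ and one frame for each graph. For $b\in\{1,2\}$, let $D_{ba}$ be the sum of $\xi_{ia}$ over group $b$ of graph 1, minus the corresponding sum for graph 2. With $[\cdot]_s$ denoting clipping to $[-s,s]$, put

$$T(\theta)=\frac1{s^2\sqrt N}\sum_{a=1}^N[D_{1a}]_s[D_{2a}]_s,\qquad T=\min_{\theta\in\Theta}T(\theta).$$

In the grid $\Theta$, all dimensions are at most $q$, the entries of $x$ and $B$ lie in $n^{-3}\mathbb Z\cap[-n^2,n^2]$, and $R,N,s$ are powers of two in $[1,n^2]$. Thus $|\Theta|=n^{O(q^2)}$.

**Output:** The p-value $\min\{1,\ e^2n|\Theta|\exp(-\min(T,0)^2/2)\}$.

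### 3.2 Theoretical Properties

**Theorem 1.** *Under $H_0$, for every $n\ge 2$, $q\ge1$ and $\alpha\in(0,1)$, the p-value is at most $\alpha$ with probability at most $\alpha$.*

To study power, fix $r,q\in\mathbb N$, $\beta>0$ and $L\ge1$. Let $J=\lceil\beta\rceil$ and $\Omega_0=[1/3,2/3]^r$. We require the following for $j=1,2$.

**(C1)** The kernel $W_j$ is symmetric and $0\le d_jW_j\le n$. Its partial derivatives of orders $0$ to $J+1$ are continuous and bounded by $L$.

**(C2)** For some $q_j\le q$, the operator of $W_j$ on $L^2(f_j)$ has $|\lambda_{q_j}|-|\lambda_{q_j+1}|\ge1/L$, and its $q_j$-dimensional diffusion map satisfies

$$|\Psi_j(z)-\Psi_j(z')|\ge|z-z'|/L\qquad(z\in\Omega_0,\ z'\in\Omega).$$

**(C3)** The densities $p_0,p_1,p_2$ are bounded by $L$ and extend to functions of norm at most $L$ in the Sobolev space $H^\beta(\mathbb R^r)$. Moreover, $p_0\ge1/L$ on $\Omega_0$.

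The kernels need not have finite rank or be positive definite. Let $\mathcal P(m,d_1,d_2)$ be the set of alternatives with degree scales $d_1,d_2$ and at least $m$ shared nodes that satisfy (C1)–(C3). On this class, the expected average degree of graph $j$ is of order $d_j$.

Consider one graph and drop the index $j$. Given the anchors, a non-anchor at $z$ has $E(y_i)=d_0\psi(z)$, where

$$d_0=\frac{dn_0}{n},\qquad\psi(z)=\frac1{n_0}\sum_lW(z,Z_l)\,g_l$$

and we keep the first $q_j$ coordinates. The next lemma shows that this random map inherits (C2).

**Lemma 1.** *Assume (C1)–(C3) and $d\ge n^c$ for a fixed $c>0$. The derivatives of $\psi$ up to order $J+1$ are bounded by $L\sqrt q$. With probability tending to one, $|\psi(z)-\psi(z')|\ge|z-z'|/(2L)$ for all $z\in\Omega_0$ and $z'\in\Omega$.*

**Theorem 2.** *Let $2\beta+r>2$. There are constants $c_0=c_0(\beta,r)>0$ and $C_*=C_*(\beta,r,q,L)$ with the following property. If*

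$$n^{1-c_0}\le m\le n\qquad\text{and}\qquad\min(d_1,d_2)\ge C_*\,d^*(n,m),$$

*then the p-value tends to zero in probability, uniformly over $\mathcal P(m,d_1,d_2)$.*

**Theorem 3.** *Let $\beta>0$, $\varepsilon\in(0,1/4)$, $q\ge2r+1$ and $L\ge L_0(\beta,r)$. There is a constant $c_*=c_*(\beta,r,\varepsilon)>0$ with the following property. Suppose that $m\to\infty$, $m\le(1-4\varepsilon)n$, $\max(d_1,d_2)\le n/2$ and*

$$\min(d_1,d_2)\le c_*\,d^*(n,m).$$

*Then every sequence of tests with level $\alpha$ under $H_0$ satisfies*

$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P(m,d_1,d_2)}P(\text{reject})\le\alpha .$$

*This remains true if both kernels are known to equal the kernel (13), and the level is required only for independent graphs with one common density obeying the upper bounds in (C3).*

Where both theorems apply, the critical degree therefore has exactly the order (1). The results carry over to a graph and its nodal attributes.

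**Corollary 1.** *Replace the second graph by an unordered list of attributes $X_1,\dots,X_n\in\mathbb R^q$. Under the null, they are i.i.d. and independent of the graph. Under the alternative, they are the images of the second set of positions under an unknown map that satisfies the derivative bounds of (C1) and the displayed inequality of (C2). For this list, use $y_i=nX_i$ and $H_{ia}=\kappa(B(y_i-x)-t_a)$. Then Theorems 1–3 hold with $d_1$ as the only degree.*

### 3.3 Discussions

The threshold has a short heuristic explanation. A probe of frequency $k$ covers a latent volume of order $k^{-r}$. The shared nodes inside it create a covariance of order $mk^{-r}$ between the graphs. Roughness of the densities can create an agreement of order $(nk^{-r-\beta})^2$ between independent graphs. The first effect dominates when $k^{2\beta+r}\gg n^2/m$, so the graphs must resolve that frequency.

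A node of degree $d$ is located only to within about $d^{-1/2}$. However, the product in (2) is a nearly unbiased estimate of a Fourier character of the noiseless coordinate, with second moment $e^{O(k^2/d)}$. Polynomially many probes can absorb this variance up to $k^2\asymp d\log n$, which accounts for the logarithm. The construction is a graph analogue of the deconvolution kernel of Stefanski and Carroll (1990). Expanding the product gives weighted star counts like those of Abbe et al. (2023).

The lower bound trades shared nodes continuously for a Gaussian perturbation common to the two densities. The effects cancel on low frequencies, and a sparse graph is insensitive to the others. The formal analogy between Poisson pairs and Gaussian intensities goes back to Gauss–Poisson processes (Newman, 1970; Milne and Westcott, 1972).

Some restriction on the alternatives is unavoidable. Suppose that the paired positions have a fixed joint law with finite $\chi^2$-information and maximal correlation below one. Then no test is consistent without correspondence, even if that law is known and the positions are observed (Bai and Hsing, 2005; Jiao et al., 2025).

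For fixed $q$, the test runs in polynomial time. The integral (2) can be replaced by the real part of a Riemann sum with polynomially fine mesh. Theorem 1 holds for any such rule, and for the frames used in proving Theorem 2 the integrand has a polynomially bounded gradient. The exponent is large, so the full scan is not a practical algorithm, and we report no simulations.

## 4 Examples

### 4.1 Two Random Dot Product Graphs

Take the two-graph model of Lee et al. (2017), with uniform positions on $[0,1]$, kernels $W_1(u,v)=uv$ and $W_2(u,v)=u^2v^2$, and $m=n$. The diffusion maps are multiples of $u$ and $u^2$. For every $\beta$, conditions (C1)–(C3) hold with $r=q=1$ and a suitable $L$.

By Theorem 2, the dependence is still detected after all labels are erased. Since the test does not depend on $\beta$, this remains true when both graphs are thinned to average degree $n^c$, for any fixed $c\in(0,1)$.

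### 4.2 Rough Densities

Let half of the nodes be shared and let $\beta=1$. The critical degree has order $n^{2/3}/\log n$ on a line and $n^{1/2}/\log n$ in the plane. If $r=1$ and $\beta<1/2$, then $d^*\gg n$. Theorem 3 then shows that even two dense graphs cannot be tested uniformly.

## 5 Conclusion

For smooth, non-degenerate latent position models, dependence between two networks can be detected without matched nodes, edge correlation or knowledge of the kernels. In the range covered by both Theorems 2 and 3, the degree required has the order (1).

Several questions remain. Our lower bound uses a positive fraction of unshared nodes, so it does not show that (1) is necessary when $m=n$. Our upper bound does not cover overlaps below $n^{1-c_0}$, or block models, which violate (C2). The constants $c_*$ and $C_*$ are not matched. Finally, a faster search over frames would be needed for use on data.

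## A Proofs

Constants $c,C$ depend only on $\beta,r,q,L$ and the fixed function $\chi$. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$, and "whp" means with probability tending to one. We argue along an arbitrary sequence of laws in the class, which gives uniformity.

**Proof of Theorem 1.** By the Aldous–Hoover theorem (Aldous, 1981), each graph is a mixture of models with i.i.d. positions and conditionally independent edges. Condition on the two mixing variables, the anchor sets, the anchor positions and the anchor subgraphs. The $n_j$ non-anchors of graph $j$ now give i.i.d. records, each consisting of a group and a vector of edges to the anchors. The group is uniform and independent of the edges, and the two collections of records are independent.

Fix $\theta$, and first replace each $n_j$ by an independent Poisson variable with mean $n_j$. Every record belongs to one group and contributes to at most one probe. By Poisson splitting, the variables $D_{ba}$ are therefore independent, and $D_{1a}$ has the same law as $D_{2a}$. The terms $s^{-2}[D_{1a}]_s[D_{2a}]_s$ are independent, lie in $[-1,1]$ and have nonnegative means. Hoeffding's inequality gives $P(T(\theta)\le-\tau)\le e^{-\tau^2/2}$ for $\tau>0$.

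Each Poisson variable equals its mean with probability at least $1/(e\sqrt n)$. Conditioning on both events and summing over $\Theta$ gives $P(T\le-\tau)\le e^2n|\Theta|e^{-\tau^2/2}$. □

**Proof of Lemma 1.** The derivative bound follows from (C1) and $\sum_l|g_l|^2\le qn_0$.

The anchor positions are independent given the anchor set, and their average law is $o_P(1)$ from $f$ in total variation. Partitioning $\Omega$ into small cubes shows that their empirical measure is $o_P(1)$ from $f$ in quadratic Wasserstein distance. Since $f$ is a density, the optimal coupling is given by a map $\tau:\Omega\to\{Z_l\}$ (Brenier, 1991). Its cells $\tau^{-1}(Z_l)$ have $f$-mass $1/n_0$, and $\int|\tau(y)-y|^2f(y)\,dy=o_P(1)$.

Consider the step kernel equal to $(n/d)\mathbf A_{ll'}$ on the product of cells $l$ and $l'$. On step functions it acts as the anchor adjacency matrix divided by $d_0$, and it vanishes on their orthogonal complement. By the matrix Bernstein inequality (Tropp, 2012), the anchor adjacency matrix is whp within $C\sqrt{d\log n}$ of the matrix $(d/n)W(Z_l,Z_{l'})$ in operator norm. As $W$ is Lipschitz, the step operator is thus $o_P(1)$ from the operator of $W$.

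Let $\phi=(\phi_1,\dots,\phi_{q_j})$. By the gap in (C2) and the theorem of Davis and Kahan (1970), the unclipped step eigenfunctions are $o_P(1)$ in $L^2(f)$ from $O\phi$, for some orthogonal matrix $O$. Since $|\phi_l|\le L/|\lambda_l|\le L^2$, clipping does not increase this distance for large $n$. Write $g$ for the clipped step function. Then

$$\psi(z)=\int W(z,\tau(y))\,g(y)f(y)\,dy .$$

Both $W$ and $\nabla_zW$ are bounded and Lipschitz in $y$, so $\|\psi-O\Psi\|_{C^1}=o_P(1)$. The claim follows from (C2) and the convexity of $\Omega$. □

**Proof of Theorem 2.** Since $d^*$ decreases in $m$, we may take $m$ to be the actual number of shared nodes. Condition on the hidden labelling. We exhibit one $\theta\in\Theta$ for which $T(\theta)$ is very negative.

*Scales.* Put $\eta=1/\{5(2\beta+r)\}$, and choose $0<c_0\le\eta/5$ with $(1+c_0)\max(2,r)<2\beta+r$. Let

$$k=C_0(n^2/m)^{1/(2\beta+r)},\qquad\Lambda=n^{\eta/10},$$

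where $C_0\ge1$ is fixed below. Let $N$ be a power of two in $[n^\eta,2n^\eta]$. Then $N^4/k$, $k^2/n$ and $k^r/n$ all tend to zero polynomially fast. In each graph, whp,

$$\vartheta:=k^2/d_0\le11\,C_0^2\log n/C_* .$$

We choose $C_*$ after $C_0$, so that $\vartheta\le\log n$ and each factor $e^{C\vartheta}$ below is at most $n^{\eta/20}$. In particular, $d_0$ grows polynomially and Lemma 1 applies.

*Location.* Extend each $p\in\{p_0,p_1,p_2\}$ as in (C3). Write $p=p^\flat+p^\sharp$, where $p^\flat$ contains the frequencies of modulus at most $k$. By Plancherel's identity, the function

$$u=\sum_p\Big(|p^\sharp|+k^{-J}\sum_{|\gamma|\le J}|\partial^\gamma p^\flat|\Big)$$

has $\|u\|_2\le Ck^{-\beta}$. For $z_0\in[2/5,3/5]^r$, define

$$z_a=z_0+t_a/k,\qquad w_a(z)=(1+k|z-z_a|)^{-r-1},\qquad h_a=\int u\,w_a .$$

Then $\int w_a\le Ck^{-r}$ and $\sum_aw_a\le C$. By Young's inequality, $h_a$ has $L^2$ norm at most $Ck^{-r-\beta}$ as a function of $z_0$. We can therefore fix a non-random $z_0$ with

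$$\sum_ah_a^2\le CNk^{-2r-2\beta}. \tag{4}$$

*Frames.* In graph $j$, take $q'=q_j$. Round $x=d_0\psi(z_0)$ and $B=(k/d_0)D\psi(z_0)^+$ to the grid, where $+$ denotes the pseudo-inverse. Put $G(z)=k^{-1}B(d_0\psi(z)-x)$. On the event of Lemma 1 we have $|B|\le Ck/d_0$, the derivatives of $G$ up to order $J+1$ are bounded, and

$$kG(z)=k(z-z_0)+O(k|z-z_0|^2+n^{-2}). \tag{5}$$

Fix a constant $\delta\le1/15$ such that $|DG-I|\le1/2$ on the ball $\mathcal B=\{|z-z_0|\le\delta\}$. By (5), $kG(z_a)=t_a+o(1)$. Hence

$$|kG(z)-t_a|\ge k|z-z_a|/2-o(1)\qquad(z\in\mathcal B). \tag{6}$$

Let $R$ be a power of two in $[d_0\delta/(16L),\,d_0\delta/(8L)]$.

Let $\mathcal F_j$ be generated by both anchor sets, together with the positions of the anchors of graph $j$ and the edges among them in graph $j$. The frame of graph $j$ is $\mathcal F_j$-measurable. We use two lemmas, proved below.

**Lemma 2.** *Condition on $\mathcal F_j$, within the events above. For a non-anchor of graph $j$ at position $z$, there is an event $\mathcal E$, determined by $z$ and its edges to the anchors, whose complement has negligible probability. With $\tilde\xi_a=\xi_aI(\mathcal E)$ and $\mu_a(z)=E(\tilde\xi_a\mid z)$, the following hold uniformly in $z$ and $a$:*

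*(a) $|\tilde\xi_a|\le\Lambda w_a(z)$;*

*(b) $\mu_a(z)=\kappa(k(z-z_a))+o(1)\,w_a(z)$;*

*(c) $|\int_\Omega\mu_a\,p|\le Ch_a+n^{-2}$ for $p\in\{p_0,p_1,p_2\}$.*

**Lemma 3.** *Let $S$ be a sum of independent centred random vectors of norm at most $b$, and let $\Sigma$ be the covariance matrix of $S$. Then $\operatorname{Var}|S|^2\le(2\|\Sigma\|+b^2)\operatorname{tr}\Sigma$.*

Whp, $\mathcal E$ holds for every non-anchor in both graphs, so we replace $\xi$ by $\tilde\xi$. Superscripts indicate the graph. Put $\mathcal F=\mathcal F_1\vee\mathcal F_2$ and

$$V=m\sum_a\int_\Omega\kappa(k(z-z_a))^2p_0(z)\,dz .$$

By (C3), each integral is of order $k^{-r}$, so $V\asymp Nmk^{-r}\to\infty$.

Let $I_0$ be the set of shared nodes that are anchors in neither graph. Let $I_j$ be the set of shared nodes that are non-anchors in graph $j$ and anchors in the other. Then $|I_0|=(0.81+o_P(1))m$ and $|I_j|=(0.09+o_P(1))m$. The positions in $I_1\cup I_2$ are $\mathcal F$-measurable. Given $\mathcal F$, distinct nodes contribute independently to the array $(D_{ba})$.

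*Conditional means.* By symmetry, $\nu_a=E(D_{ba}\mid\mathcal F)$ does not depend on $b$. Lemma 2(c) gives

$$\nu_a=\tfrac12\big(Y_a^{(1)}-Y_a^{(2)}\big)+O(nh_a+n^{-1}),\qquad Y_a^{(j)}=\sum_{i\in I_j}\Big(\mu_a^{(j)}(Z_i)-\int\mu_a^{(j)}p_0\Big).$$

By (4), the vector of remainders has squared norm at most $CC_0^{-(2\beta+r)}V+o(1)$. Fix $C_0$ so that this is at most $10^{-4}V$.

Given $\mathcal F_j$ alone, the positions in $I_j$ are i.i.d. with density $p_0$. By Lemma 2(b), $Y^{(j)}$ is then a sum of bounded centred vectors whose covariance has trace at most $(0.09+o(1))V$. That covariance has operator norm at most $Cmk^{-r}$, because

$$\Big(\sum_ac_a\mu_a\Big)^2\le C\sum_ac_a^2w_a .$$

Lemma 3 gives $\operatorname{Var}(|Y^{(j)}|^2\mid\mathcal F_j)\le C(mk^{-r}+1)V=o(V^2)$. Hence, whp, $|Y^{(j)}|^2\le0.1V$ for both $j$, and

$$|\nu|^2\le0.11\,V. \tag{7}$$

*Clipping.* The functions $w_a$ are non-random. By Bernstein's inequality, whp $\sum_{i\in I_1\cup I_2}w_a(Z_i)\le Cnk^{-r}$ for all $a$. By Lemma 2(a), the contributions to each $D_{ba}$ are bounded by $2\Lambda$, and their conditional second moments sum to at most

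$$\sigma^2:=C\Lambda^2nk^{-r}.$$

Let $s$ be a power of two in $[\sigma\log n,2\sigma\log n]$. Bernstein's inequality gives $|D_{ba}-\nu_a|\le s/4$ for all $a,b$, whp. No clipping then occurs on the $\mathcal F$-measurable set $\mathcal A=\{a:|\nu_a|\le3s/4\}$. By (7),

$$s^2|\mathcal A^c|\le\tfrac{16}9|\nu|^2\le0.2\,V. \tag{8}$$

In particular, $|\mathcal A^c|=o(N)$.

*The negative covariance.* The contributions of one node to $D_{1a}$ and $D_{2a}$ have equal conditional means. Their product vanishes unless the node lies in $I_0$ and has different groups in the two graphs. In that case the product is $-\tilde\xi_a^{(1)}\tilde\xi_a^{(2)}$, and the two factors are independent given the position. Therefore

$$\operatorname{Cov}(D_{1a},D_{2a}\mid\mathcal F)\le-\tfrac12|I_0|\int\mu_a^{(1)}\mu_a^{(2)}p_0 .$$

Put $Q=\sum_{a\in\mathcal A}D_{1a}D_{2a}$. Lemma 2(b), (7) and $|\mathcal A^c|=o(N)$ give

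$$E(Q\mid\mathcal F)\le(0.11-0.405+o(1))\,V. \tag{9}$$

*Concentration.* Restrict all vectors to $\mathcal A$ and write $D_b=\nu+S_b$. Then

$$Q=|\nu|^2+\nu\cdot(S_1+S_2)+\tfrac14\big(|S_1+S_2|^2-|S_1-S_2|^2\big).$$

Each node contributes to at most two entries of $(D_{ba})$. By the Cauchy–Schwarz inequality, the conditional covariance matrices of $S_1\pm S_2$ thus have norm at most $C\sigma^2$, and their summands have norm at most $C\Lambda$. Lemma 3 gives

$$\operatorname{Var}(Q\mid\mathcal F)\le C(\sigma^2|\nu|^2+N\sigma^4)\le CN\sigma^4=o(V^2),$$

because $\sqrt N\sigma^2/V\le C\Lambda^2n/(m\sqrt N)\le Cn^{-\eta/10}$.

Combining this with (8) and (9), whp $s^2\sqrt N\,T(\theta)\le Q+s^2|\mathcal A^c|\le-0.09\,V$. Hence $T\le-cn^{\eta/10}/\log^2n$. Since $\log|\Theta|=O(\log n)$, the p-value tends to zero. □

**Proof of Lemma 2.** Let $A_l$ be the edge indicators from the node to the anchors, and let $y=\sum_lA_lg_l$. Define $\mathcal E$ by

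$$\sum_lA_l|g_l|^2\le2Lqd_0\qquad\text{and}\qquad|y-d_0\psi(z)|\le\sqrt{d_0}\log n .$$

The entries of $g_l$ are at most $\log n$ in modulus and $d_0$ grows polynomially. By Bernstein's inequality, $P(\mathcal E^c)$ is negligible. On $\mathcal E$ we have $B(y-x)=kG(z)+O(\log^{3/2}n)$. Also on $\mathcal E$, the first indicator in (3) vanishes if $|z-z_0|>\delta/2$, and equals one if $|z-z_0|=o(1)$.

For real $v$, put $\ell(v)=\log(1+\mathrm iv)-\mathrm iv$. Then $|\ell(v)|\le v^2$, $|\ell'(v)|\le|v|$, and all higher derivatives are bounded.

*Part (a).* The product in (2) equals $\exp\{\mathrm i\omega\cdot By+\sum_lA_l\ell(\omega\cdot Bg_l)\}$. Since $\max_l|Bg_l|=o(1)$, the sum and each of its $\omega$-derivatives are $O(\vartheta)$ on $\mathcal E$, for $\omega$ in the support of $\chi$. Integrating by parts $M$ times in $\omega$ gives, on $\mathcal E$,

$$|H_a|\le C_M\,e^{C\vartheta}(\log n)^{3M}\big(1+|kG(z)-t_a|\big)^{-M}, \tag{10}$$

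where $C$ does not depend on $M$. For $z\in\mathcal B$, part (a) follows from (6). Elsewhere $\tilde\xi_a=0$.

*The mean.* Put $v_l=(d/n)W(z,Z_l)\,\omega\cdot Bg_l$ and $\varrho(z,\omega)=\sum_l\ell(v_l)$. The edges are independent and $\sum_lv_l=\omega\cdot(kG(z)+Bx)$. Hence

$$F_a(z):=E(H_a\mid z)=\int\chi(\omega)\,e^{\mathrm i\omega\cdot(kG(z)-t_a)}\,e^{\varrho(z,\omega)}\,d\omega .$$

Each $v_l$ and its derivatives are $O(k|g_l|/n)$. So $\varrho$ and its derivatives, of order at most $J$ in $z$ and any order in $\omega$, are $O(k^2/n)=o(1)$. For every $M$, it follows that

$$F_a(z)=\kappa(kG(z)-t_a)+o(1)\big(1+|kG(z)-t_a|\big)^{-M}. \tag{11}$$

Let $\zeta$ be a smooth cutoff that is supported inside $\mathcal B$ and equals one for $|z-z_0|\le\delta/2$. We claim that

$$\mu_a-\zeta F_a\ \text{ is uniformly negligible.} \tag{12}$$

There are three cases.

- If $|z-z_0|>\delta/2$, then $\mu_a=0$, and $\zeta F_a$ is negligible by (6) and (11).
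- If $|z-z_0|\le\delta/2$ and $|kG(z)-t_a|\ge N/4$, both terms are negligible by (10) and (11).
- Otherwise $|z-z_0|=o(1)$ by (6), and both indicators in (3) equal one on $\mathcal E$. The difference is then $-E\{H_aI(\mathcal E^c)\}$.

The last expression is negligible by the Cauchy–Schwarz inequality, since

$$E(H_a^2)\le C\prod_l\Big(1+\frac{4Ld}n|Bg_l|^2\Big)\le Ce^{C\vartheta}.$$

*Part (b).* If $k|z-z_a|\le N$, then (5) gives $kG(z)-t_a=k(z-z_a)+o(1)$, and we use (11) and the rapid decay of $\nabla\kappa$. Otherwise, both $\zeta F_a$ and $\kappa(k(z-z_a))$ are $O(w_a/N)$. The error in (12) is $o(w_a)$ because $w_a\ge ck^{-r-1}$ on $\Omega$.

*Part (c).* By (12), it suffices to bound $\int\zeta F_a\,p$. Since $|\zeta F_a|\le Cw_a$, the part $p^\sharp$ contributes at most $Ch_a$.

For $p^\flat$, use the vector field $\mathbf v=DG(z)^{-1}\omega/|\omega|^2$ on $\mathcal B$. It satisfies $\mathbf v\cdot\nabla_ze^{\mathrm ik\omega\cdot G}=\mathrm ik\,e^{\mathrm ik\omega\cdot G}$. Integrating by parts $J$ times in $z$ gives

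$$\int\zeta F_a\,p^\flat=k^{-J}\sum_{|\gamma|\le J}\int_{\mathcal B}\partial^\gamma p^\flat(z)\int c_\gamma(z,\omega)\,e^{\mathrm i\omega\cdot(kG(z)-t_a)}\,d\omega\,dz .$$

The amplitudes $c_\gamma$ involve at most $J+1$ derivatives of $G$. They are supported in $1\le|\omega|\le2$ and have bounded $\omega$-derivatives of every order. By (6), the inner integral is at most $Cw_a(z)$ in modulus. This part therefore also contributes at most $Ch_a$. □

**Proof of Lemma 3.** Write $S=\sum_iU_i$, with covariance matrices $\Sigma_i$. The terms of

$$|S|^2=\sum_i|U_i|^2+2\sum_{i<l}U_i\cdot U_l$$

are pairwise uncorrelated. The first sum has variance at most $b^2\operatorname{tr}\Sigma$. The second has variance $4\sum_{i<l}\operatorname{tr}(\Sigma_i\Sigma_l)\le2\operatorname{tr}\Sigma^2\le2\|\Sigma\|\operatorname{tr}\Sigma$. □

**Proof of Theorem 3.** By symmetry, assume $d_1\le c_*d^*$. Regard $\Omega$ as a torus, and give both graphs the kernel

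$$W(z,z')=1+\frac1{2r}\sum_{l=1}^r\cos2\pi(z_l-z_l'). \tag{13}$$

*A path of models.* Put

$$n'=(1+\varepsilon)n,\qquad t_1=(1+2\varepsilon)m/n\le1-2\varepsilon,\qquad K=\lfloor c_1(n^2/m)^{1/(2\beta+r)}\rfloor,$$

where $c_1\in(0,1)$ is small. Let $\Gamma_0,\Gamma_1,\Gamma_2$ be independent centred real Gaussian trigonometric polynomials with covariance

$$\Pi(z-z')=\sum_{\omega\in\mathbb Z^r,\ |\omega|_\infty\le K}e^{2\pi\mathrm i\omega\cdot(z-z')} .$$

For $0\le t\le t_1$, set $U_j=(\sqrt{t_1-t}\,\Gamma_0+\sqrt t\,\Gamma_j)/\sqrt{n'}$. The law of each $U_j$ does not depend on $t$, and the cross-covariance of $U_1$ and $U_2$ is $(t_1-t)\Pi/n'$.

The pointwise variance of $U_j$ is $O(K^{-2\beta})$, which is polynomially small. The supremum of a trigonometric polynomial of degree $K$ is at most twice its maximum modulus on a grid of $(CK)^r$ points. Hence $P(\|U_j\|_\infty>c)$ is negligible for every fixed $c>0$.

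The squared periodic $H^\beta$ norm of $U_j$ is a weighted sum of independent $\chi^2$ variables. Its mean is at most $Cc_1^{2\beta+r}$ and its variance is $O(K^{-r})$. Fix $c_1$ so that this norm is at most $\varepsilon$ whp.

Fix a smooth function $S$ with bounded derivatives, $|S|\le\varepsilon$, and $S(v)=v$ for $|v|\le\varepsilon/2$. Given the fields, draw three independent Poisson processes on $\Omega$. The shared process has intensity $n't$, and private process $j$ has intensity $n'\{1-t+S(U_j)\}$. Let $\mathcal N_j$ be the union of the shared process and private process $j$.

Independently for each $j$, sample $n$ points of $\mathcal N_j$ without replacement and generate graph $j$ on them. Then apply the test. Let $\varphi(\mathcal N_1,\mathcal N_2)$ be the resulting rejection probability, set to zero if either configuration has fewer than $n$ points. Put $\Phi(t)=E\varphi$. Note that $|\mathcal N_j|=(1+o_P(1))n'$.

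*The endpoints.* At $t=0$, no point is shared and $U_1=U_2$. Given the fields and the counts, the graphs are independent, with one common density that whp obeys the upper bounds in (C3). Thus $\Phi(0)\le\alpha+o(1)$.

At $t=t_1$, the number of points retained in both graphs is

$$(1+o_P(1))\frac{n't_1}{(1+\varepsilon)^2}=(1+o_P(1))\frac{1+2\varepsilon}{1+\varepsilon}\,m,$$

which is at least $m$ whp. Given this number and the fields, the graphs follow the alternative of Section 2.2, with $p_0=1$ and, whp, $p_j\propto1-t_1+U_j$. These densities tend to one uniformly and have periodic $H^\beta$ norm at most 2. Multiplying their periodic extensions by a fixed cutoff gives (C3) for $L\ge L_0$. Condition (C1) is immediate.

The kernel (13) has rank $2r+1$, and its nonzero eigenvalues on $L^2(f_j)$ tend to $1$ and $1/(4r)$. With $q_j=2r+1$,

$$|\Psi_j(z)-\Psi_j(z')|^2=\int\{W(z,y)-W(z',y)\}^2f_j(y)\,dy\ge c\sum_l\sin^2\pi(z_l-z_l') .$$

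For $z\in\Omega_0$ we have $|z_l-z_l'|\le2/3$, so (C2) holds. Consequently,

$$\Phi(t_1)\ge\inf_{P\in\mathcal P(m,d_1,d_2)}P(\text{reject})-o(1).$$

It remains to show that $\Phi'(t)\to0$ uniformly on $(0,t_1)$.

*The derivative.* Taking expectations given the fields, define

$$\Delta(z,z')=E\big\{\varphi(\mathcal N_1+\delta_z,\mathcal N_2+\delta_{z'})-\varphi(\mathcal N_1+\delta_z,\mathcal N_2)-\varphi(\mathcal N_1,\mathcal N_2+\delta_{z'})+\varphi(\mathcal N_1,\mathcal N_2)\big\}.$$

We use two standard identities.

- For a bounded functional $F$ of a finite Poisson process $\mathcal N$, the derivative of $EF$ with respect to the intensity, in direction $h$, is $\int h(z)\,E\{F(\mathcal N+\delta_z)-F(\mathcal N)\}\,dz$. This follows by differentiating the Poisson series.
- For a centred Gaussian vector with covariance $\Sigma(t)$ and a smooth function $F$ with bounded first and second derivatives, $\frac d{dt}EF=\frac12\sum_{a,b}\Sigma_{ab}'(t)\,E\,\partial_a\partial_bF$.

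With the fields fixed, increasing $t$ raises the shared intensity at rate $n'$ and lowers each private intensity at the same rate. By the first identity, this contributes $n'\int\Delta(z,z)\,dz$.

By the first identity again, the mixed derivative in $U_1(z)$ and $U_2(z')$ is $n'^2S'(U_1(z))S'(U_2(z'))\Delta(z,z')$. Only the cross-covariance of the fields changes with $t$, at rate $-\Pi/n'$. The second identity, applied to the Fourier coefficients of the fields, now yields

$$\Phi'(t)=n'E\Big[\int\Delta(z,z)\,dz-\iint\Pi(z-z')\,S'(U_1(z))\,S'(U_2(z'))\,\Delta(z,z')\,dz\,dz'\Big].$$

We have $|\Delta|\le2$ and $\|\Pi\|_\infty\le Cn^2$, so replacing $S'$ by one makes a negligible error. Expand $\Delta(z,z')=\sum_\omega\Delta_\omega(z')e^{2\pi\mathrm i\omega\cdot z}$; the bound below shows that this series converges absolutely. All frequencies up to $K$ cancel, leaving

$$|\Phi'(t)|\le n'E\sum_{|\omega|_\infty>K}\sup_{z'}|\Delta_\omega(z')|+o(1). \tag{14}$$

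*High frequencies.* Let $Z_l$ be the points of $\mathcal N_1$, and put $P_l(z)=(d_1/n)W(z,Z_l)$. We may generate all edges before subsampling. For any second configuration $\mathcal N$, this gives

$$\varphi(\mathcal N_1+\delta_z,\mathcal N)=\sum_{A\in\{0,1\}^{|\mathcal N_1|}}c_A\prod_lP_l(z)^{A_l}\{1-P_l(z)\}^{1-A_l},$$

with coefficients $c_A\in[0,1]$ that do not depend on $z$. This is a trigonometric polynomial in $z$.

Add $\pm\mathrm iy$ to one coordinate of $z$, where $0\le y\le y_0$ and $\cosh(2\pi y_0)=3/2$. Then $\operatorname{Re}W\in[1/4,7/4]$ and $|\operatorname{Im}W|\le Cy$. Since $d_1\le n/2$,

$$|P_l|+|1-P_l|\le1+\frac{(\operatorname{Im}P_l)^2}{2\operatorname{Re}P_l}+\frac{(\operatorname{Im}P_l)^2}{2(1-\operatorname{Re}P_l)}\le1+\frac{Cd_1y^2}n .$$

The polynomial therefore has modulus at most $(1+Cd_1y^2/n)^{|\mathcal N_1|}$. Given the fields, $|\mathcal N_1|$ is Poisson with mean at most $2n$, so this bound has expectation at most $e^{C'd_1y^2}$.

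For $\omega\ne0$, shift the contour in a coordinate where $|\omega_l|$ is largest, and take $y=\min\{y_0,\pi|\omega|_\infty/(C'd_1)\}$. We obtain

$$\sup_{z'}|\Delta_\omega(z')|\le2e^{C'd_1y^2-2\pi|\omega|_\infty y}\le2\exp\big\{-c\min(|\omega|_\infty^2/d_1,\ |\omega|_\infty)\big\}.$$

Now $K$ grows polynomially and $K^2/d_1\ge c_1^2\log n/(4c_*)$. For $c_*$ small enough, the last bound is thus at most $2n^{-4|\omega|_\infty/K}$ whenever $|\omega|_\infty>K$. The sum in (14) is then $O(K^rn^{-4})=O(n^{-2})$. Hence $\Phi(t_1)-\Phi(0)\to0$. □

**Proof of Corollary 1.** Assign roles to the entries of the list as in Step 1, and discard its anchors. Under the null, the remaining entries give i.i.d. records, so the proof of Theorem 1 applies.

For Theorem 2, let $\psi$ be the attribute map and take $d_0=n$ for the list. The conclusion of Lemma 1 holds by assumption. Here $H_a=\kappa(kG(z)-t_a)$ exactly, so Lemma 2 holds with $\mathcal E$ the sure event and $\varrho=0$. The rest of the proof is unchanged.

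For Theorem 3, take the attributes to be the positions themselves, padded with zeros. The bound on (14) used only the edges of the first graph, and allowed $\varphi$ to depend arbitrarily on the second configuration. □
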